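# Limits of robust machine-learned dispatch under strict ramp limits

Claude

*Autonomous unpublished manuscript*

Keywords: energy systems; learning-augmented algorithms; lower bounds; ramp limits

#### Abstract

Learning-augmented dispatch algorithms protect a machine-learned policy by handing the plant to a baseline when the policy performs poorly. Christianson et al. (2025) ask whether this protection extends to strict ramp limits. We show that it can fail. Suppose that the generators take sufficiently different times to cross their operating ranges, and that the two fastest hold at most half of the total ramp capability. Then no algorithm that meets demand whenever two black-box policies do can match the cheaper policy up to an additive constant and a factor independent of the scale of fuel costs. This holds for randomized algorithms, constant realized demand, convex costs, and exact forecasts over any finite horizon. Four generators suffice, whereas with at most three the guarantee is attainable on constant demand. At half load, the threshold of one half is exact for such plants when their crossing times differ by less than a factor of two. A positive balancing reserve restores the guarantee on slowly varying demand, with an additive term that falls exponentially in the forecast horizon until it reaches the cost of an ordinary handover.

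#### Impact Statement

Keeping a trusted fallback policy does not ensure that an operator can safely switch to it. We identify plants on which the handover can be impossible, and we quantify how reserve and forecasts together make it possible again.

# 1. Introduction

As wind and solar generation grow, dispatchable plants must follow an increasingly volatile net demand, and machine learning (ML) offers a fast way to choose their setpoints. A learned policy, however, carries no cost guarantee outside its training distribution. Learning-augmented algorithms supply one by running the policy next to a trusted baseline and moving between the two (Antoniadis et al., 2020; Christianson et al., 2022, 2023). For generation dispatch, Christianson et al. (2025) give such an algorithm, ROBUSTML. It costs at most $1+\epsilon+\delta$ times as much as the ML policy, while staying within a constant factor and an additive term of an arbitrary baseline.

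ROBUSTML completes each change of policy in a single step, and its authors leave the extension to strict ramp limits open. Ramp constraints have been studied in online convex optimization (Badiei et al., 2015). It is also known that a fleet's ability to meet future demand depends on how long each unit can sustain its output or its ramp (Evans et al., 2020; Zhang et al., 2026). The closest earlier work that we know of is the thesis of Chen (2024) on enforcing constraints in learning-augmented online optimization. We did not have its full text and make no comparison with its individual bounds.

One might expect lookahead to settle the question. An algorithm could move gradually between the policies while demand is quiet, and rejoin one of them when trouble appears in the forecast. But that policy keeps moving under the same speed limits, so rejoining it is a version of the lion and man game (Littlewood, 1953; Alonso et al., 1992). In the turn-based Euclidean game, the pursuer can achieve exact capture (see Sgall, 2001). We show that under ramp limits and supply–demand balance, the evader can escape forever.

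#### 1.1. Contributions

We make three contributions.

*First*, we give a negative answer to the question of Christianson et al. (2025) for black-box policies. The lower bound applies to every plant with sufficiently separated crossing times whose two fastest generators hold at most half of the ramp capability. On such a plant, an algorithm that always meets demand can be locked out of the cheaper policy forever, although demand never changes and is forecast exactly over an arbitrarily long finite horizon.

*Second*, we give a deterministic algorithm, RAMPML, that respects ramp limits and needs a balancing reserve $\eta>0$. On slowly varying demand it recovers both multiplicative factors of ROBUSTML. For a plant of capacity $P$ and largest crossing time $\tau$, a horizon of order $\tau\log(P/\eta)$ brings its additive term down to order $P\tau$, for fixed $\epsilon$, $\delta$, and Lipschitz constant. This horizon is necessary on a family of four-generator plants.

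*Third*, we locate the boundary of the lower bound. With no reserve, the guarantee is attainable on constant demand for every plant with at most three generators. At half load it is also attainable when the two fastest generators hold a strict majority of the ramp capability and the crossing times differ by less than a factor of two.

# 2. Model and Preliminaries

We use the electricity part of the model of Christianson et al. (2025), with ramp limits added. A plant has $n\ge2$ generators with capacities $\bar p_i$ and ramp limits $0<\rho_i\le\bar p_i$, indexed so that $\rho_1\ge\dots\ge\rho_n$. The *crossing time* of generator $i$ is $\tau_i=\bar p_i/\rho_i$. We write
$$P=\sum_i\bar p_i,\qquad R=\sum_i\rho_i,\qquad \tau=\max_i\tau_i,\qquad \underline\tau=\min_i\tau_i,\qquad \mathcal X=\prod_i[0,\bar p_i].$$
A trajectory is *admissible* if $\mathbf x_t\in\mathcal X$ and $|x_{t,i}-x_{t-1,i}|\le\rho_i$ for all $t,i$. It is *feasible* if it also meets demand, that is, $\mathbf 1^\top\mathbf x_t=d_t$.

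An instance consists of a starting point $\mathbf x_0\in\mathcal X$, with $d_0=\mathbf 1^\top\mathbf x_0$, and an infinite sequence $(d_t,f_t,\mathbf a_t,\mathbf r_t)_{t\ge1}$. The fuel costs $f_t:\mathcal X\to\mathbb R_+$ are $L$-Lipschitz in $\|\cdot\|_1$ for a known $L\ge1$. The decisions $\mathbf a_t$ of ML and $\mathbf r_t$ of the baseline BASE form feasible trajectories from $\mathbf x_0$. When choosing $\mathbf x_t$, an algorithm with horizon $w$ knows the demands and costs *exactly* through time $t+w$, and the policies' decisions through time $t$. Its cost is
$$C_{\rm ALG}(T)=\sum_{t=1}^T \big(f_t(\mathbf x_t)+\|\mathbf x_t-\mathbf x_{t-1}\|_1\big).$$

An algorithm is *$\eta$-safe* if on every instance, almost surely, its trajectory is admissible and $|\mathbf 1^\top\mathbf x_t-d_t|\le\eta$ for all $t$. We call $\eta$ the *reserve*, and say *safe* when $\eta=0$. Following either policy is safe.

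Our algorithms achieve bounds of the form
$$C_{\rm ALG}(T)\le\min\left\{(1+\epsilon+\delta)C_{\rm ML}(T),\ \Big(1+\frac{1+\epsilon}{\delta}\Big)C_{\rm BASE}(T)+\Big(1+\frac2\epsilon\Big)H\right\}\tag{2.1}$$
for all $T$, where $\epsilon,\delta>0$ are parameters. Without ramp limits, ROBUSTML achieves (2.1) with $H$ equal to the diameter of the decision space.

Our lower bound rules out a weaker goal. An algorithm is *$(c,\beta)$-robust* on a class of instances if, for all $L$, all instances in the class, and all $T$,
$$\mathbb E\,C_{\rm ALG}(T)\le c\min\{C_{\rm ML}(T),C_{\rm BASE}(T)\}+\beta L.\tag{2.2}$$
Bound (2.1) with $H=O(L)$ implies (2.2) for some finite $c,\beta$.

Cost guarantees require some restriction on demand. If demand changes by $\pm R$ in every step, all feasible trajectories have the same increments and no handover is possible. We therefore ask for safety on all instances, but for (2.1) or (2.2) only on quiet ones. With $\gamma=1/(2\tau)$, step $t$ is *calm* if
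$$0\le d_t-(1-\gamma)d_{t-1}\le\gamma P.$$
An instance is calm if all its steps are. In particular, constant demand is calm.

Finally, for an integer $\ell\ge1$, a plant is *$\ell$-separated* if the numbers $0,\tau_1,\dots,\tau_n$ differ pairwise by at least $8n\ell$. Any plant with distinct crossing times becomes $1$-separated when its dispatch interval is made short enough.

# 3. Lower Bound and Algorithms

Our main result is the following lower bound.

**Theorem 3.1.** *Consider an $\ell$-separated plant with $\rho_1+\rho_2\le R/2$. Let $w\ge0$ and $q=\lceil w/\ell\rceil$. Suppose that an $\eta$-safe algorithm with horizon $w$, possibly randomized, is $(c,\beta)$-robust on the instances with convex costs and $d_t\equiv P/2$, where $c,\beta$ are finite. Then $\eta>0$. Moreover,*
$$\eta\le\frac{\ell\rho_2}{8n(6n)^q}\quad\Longrightarrow\quad\beta\ge\frac{\ell^3\rho_2^2}{32n(6n)^q\,\eta}.$$

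We prove Theorem 3.1 in Section 6. For $\eta=0$ and fixed $L$, the proof shows that the factor $c$ must be at least $L\ell\rho_2/(2R)$, whatever additive constant is allowed.

The idea is that the two policies agree on generators $3,\dots,n$. A safe algorithm must copy those setpoints exactly, since the policies could preserve any discrepancy until an unforeseen event exposes it. The policies then swing generators 1 and 2 together at full speed. The algorithm must do the same, so it can never shift output from one to the other.

With a positive reserve, Algorithm 1 recovers (2.1). It dispatches a convex combination of the two policies and an *anchor* $\mathbf o$. The anchor follows demand using only half of each ramp limit, and the remaining slack transfers weight to the selected policy.

> **Algorithm 1:** RAMPML$(\epsilon,\delta,\bar\mu)$, with $\bar\mu\in(0,1]$
>
> Set $H=2(L+2)P\tau/\bar\mu$ and $K=2H/\epsilon$. Initialize $\lambda_{\rm ML}=1$, $\lambda_{\rm BASE}=\mu=0$, and $\mathbf o=\mathbf x_0$. For $t=1,2,\dots$:
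>
> 1. Let $A_t=K\lfloor C_{\rm ML}(t)/K\rfloor$. Select BASE if $C_{\rm BASE}(t)<\delta A_t$, and ML otherwise. Let $\lambda_{\rm sel}$ and $\lambda_{\rm oth}$ denote the weights of the selected and the other policy. Let $\mathbf b$ be the other policy's decision at time $t-1$.
> 2. If steps $t,\dots,t+w$ are all calm and $\theta:=\min\{\lambda_{\rm oth},\bar\mu-\mu\}>0$, set $\mathbf o\leftarrow(\mu\mathbf o+\theta\mathbf b)/(\mu+\theta)$ and move weight $\theta$ from $\lambda_{\rm oth}$ to $\mu$.
> 3. Let $\pi$ be the point of $[0,1]$ nearest to $(d_t-(1-\gamma)d_{t-1})/(\gamma P)$. Set $\mathbf o\leftarrow(1-\gamma)\mathbf o+\gamma\pi\bar{\mathbf p}$.
> 4. Move weight $\gamma\mu$ from $\mu$ to $\lambda_{\rm sel}$.
> 5. Dispatch $\mathbf x_t=\lambda_{\rm ML}\mathbf a_t+\lambda_{\rm BASE}\mathbf r_t+\mu\mathbf o$.

Line 1 is a rounded form of the rule of ROBUSTML. Line 4 adapts the classical strategy in which the lion stays on the radius through the man.

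**Theorem 3.2.** *For any plant, $\eta>0$, and $w\ge0$, RAMPML with $\bar\mu=\min\{1,(\eta/P)e^{w/(2\tau)}\}$ is $\eta$-safe. On calm instances it meets demand exactly and satisfies (2.1) with*
$$H=2(L+2)P\tau\max\Big\{1,\frac P\eta e^{-w/(2\tau)}\Big\}.$$
*On any instance, (2.1) holds after adding $(L+2)PU$ to its right-hand side, where $U$ counts the times $t\le T$ for which steps $t,\dots,t+w$ are not all calm.*

On plants with a dominant pair of generators, the reserve can be unnecessary.

**Theorem 3.3.** *Suppose that either*

*(a) $n\le3$ and $d\in[0,P]$, or*

*(b) $\rho_1+\rho_2>R/2$, $\ \underline\tau>P/(2R)$, and $d=P/2$.*

*Then for some finite horizon $w$, a safe deterministic algorithm satisfies (2.1) with $H=2(L+2)P\tau$ on all instances with $d_t\equiv d$. In case (a), any $w\ge3\tau+2$ suffices.*

We prove these theorems in Sections 7 and 8. Since $P/R\le\tau$, the condition $\underline\tau>P/(2R)$ holds whenever $\tau<2\underline\tau$. Theorems 3.1 and 3.3 together give an exact threshold.

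**Corollary 3.4.** *Consider a $1$-separated plant with $\underline\tau>P/(2R)$. A safe algorithm with a finite horizon that is $(c,\beta)$-robust on the instances with $d_t\equiv P/2$, for some finite $c,\beta$, exists if and only if $\rho_1+\rho_2>R/2$.*

# 4. Example and Discussion

Consider four generators with unit ramp limits and $\bar{\mathbf p}=32\ell\,(2,3,4,5)$. This plant is $\ell$-separated, with $P=448\ell$, $\tau=160\ell$, and $\underline\tau=64\ell>56\ell=P/(2R)$. At half load, no finite horizon allows safety and robustness together. Yet if one ramp limit is increased by any sufficiently small positive amount, Theorem 3.3 shows that some finite horizon does.

The same family shows that the horizon used by RAMPML has the right order. For fixed $\epsilon,\delta$, RAMPML achieves $\beta=O(P\tau)$ once $w\ge2\tau\ln(P/\eta)$. Conversely, suppose that an $\eta$-safe algorithm achieves $\beta\le BP\tau$. Whether or not the condition on $\eta$ in Theorem 3.1 holds, we obtain $24^{\lceil w/\ell\rceil}=\Omega(P/\eta)$, with a constant depending only on $B$. Hence
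$$w\ge\frac{\tau}{160}\Big(\log_{24}\frac P\eta-O(1)\Big).$$

The lower bound relies on two features of the model. First, safety must cover a contingency in which demand oscillates at the plant's full ramp capability for the length of the horizon. This contingency never occurs on the instances where the cost is incurred; its possibility alone constrains the algorithm. Second, the policies may use their full ramp limits, and their future decisions are unknown. The lower bound therefore does not cover a baseline whose decisions can be computed in advance from the forecasts. It does cover the greedy baseline when only demand is forecast and costs may be nonconvex (Remark 6.2).

# 5. Conclusions

Under strict ramp limits, whether a black-box dispatch policy can be robustified depends on the plant. On separated plants without a dominant pair of generators, safety rules out the guarantee at every finite horizon. Any positive reserve restores it on calm instances.

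Several questions remain. We have not classified the plants with a dominant pair and widely spread crossing times. Our bounds on the required horizon differ by a constant factor on the family above, and we have not optimized the dependence on $n$, $\epsilon$, or $\delta$. Finally, our algorithms handle one balance constraint, so steam demand and transmission limits need further work.

# 6. Proof of Theorem 3.1

The assumption $\rho_1+\rho_2\le R/2$ forces $n\ge4$. We call a block of $\ell$ consecutive steps a *leg*.

For $i\ne j$, let $\mathbf v^{ij}$ have entries $\rho_i,\rho_j$ in positions $i,j$, and entry $-\kappa_{ij}\rho_k$ in every other position $k$, where
$$\kappa_{ij}=\frac{\rho_i+\rho_j}{R-\rho_i-\rho_j}\le\frac{2(\rho_i+\rho_j)}R\le1.$$
The steps $\pm\mathbf v^{ij}$ preserve total output and respect the ramp limits. For any coefficients $\chi_{ij}\in[0,1]$ and any $k$,
$$\Big|\sum_{i<j}\chi_{ij}v^{ij}_k\Big|\le(2n-4)\rho_k.\tag{6.1}$$
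Indeed, the positive terms total at most $(n-1)\rho_k$. The negative terms total at most $\rho_k\sum_{i<j,\ i,j\ne k}2(\rho_i+\rho_j)/R\le2(n-2)\rho_k$ in magnitude.

We now define the *base trajectories*. Let $\mathbf x_0=\bar{\mathbf p}/2$, $\zeta=\ell\rho_2$, and $\mathbf z=\zeta(\mathbf e_1-\mathbf e_2)$. In the first leg, ML moves by $\mathbf z/\ell$ per step and BASE by $-\mathbf z/\ell$. In later legs both move by $\mathbf v^{12}$ per step, then by $-\mathbf v^{12}$ per step, and so on alternately. Both stay within $2\ell\rho_i$ of $\bar p_i/2$ in coordinate $i$, so both are feasible for $d_t\equiv P/2$.

On every instance below, let $\mathbf m_t=(\mathbf a_t+\mathbf r_t)/2$ and $\mathbf y_t=\mathbf x_t-\mathbf m_t$. Safety gives $|\mathbf 1^\top\mathbf y_t|\le\eta$. The ramp limits give the following monotonicity property:

**(M)** If $m_i$ rises by $\rho_i$ in a step, then $y_i$ does not increase. If $m_i$ falls by $\rho_i$, then $y_i$ does not decrease.

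**Lemma 6.1.** *Let $\Lambda=(4q+2)n^q\eta$. On the base trajectories, with any fixed cost functions, an $\eta$-safe algorithm almost surely satisfies $|y_{t,k}|\le\Lambda$ for all $t\ge\ell$ and $k\ge3$.*

*Proof.* The argument uses only countably many instances. We may therefore fix the algorithm's random choices outside a null set and treat it as deterministic. Suppose that $|y_{t,k}|>\Lambda$. We keep the cost functions and continue the instance differently after time $t$, in four phases.

*Merging (one leg).* Choose $\mathbf u$ with $\mathbf 1^\top\mathbf u=0$ and $u_k=-\operatorname{sign}(y_{t,k})\rho_k$, such that $|u_i|\le\rho_i-\rho_2$ for $i=1,2$ and $|u_i|\le\rho_i$ otherwise. This is possible because $R-\rho_k-2\rho_2\ge\rho_k$. Move ML by $\mathbf u-\mathbf z/\ell$ per step and BASE by $\mathbf u+\mathbf z/\ell$. At the end of the leg the policies coincide, as they will from now on. By (M), we still have $|y_k|>\Lambda$.

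*Evasion ($q$ legs).* At the start of each leg, let $M=\|\mathbf y\|_\infty$, and let $y_i$ and $y_j$ be the largest and smallest entries of $\mathbf y$. Suppose $M>n\eta$. Then $|\mathbf 1^\top\mathbf y|\le\eta$ implies
$$\min\{y_i,-y_j\}\ge\frac{M-\eta}{n-1}\ge\frac Mn .$$
Move the policies by $\mathbf v^{ij}$ per step if the unordered pair $\{i,j\}$ has been used an even number of times in this phase, and by $-\mathbf v^{ij}$ otherwise. By (M), $y_j$ does not increase in the first case and $y_i$ does not decrease in the second. Either way, $\|\mathbf y\|_\infty\ge M/n$ at the end of the leg.

By induction, $\|\mathbf y\|_\infty>\Lambda/n^s$ after $s$ legs, which also ensures $M>n\eta$ at the start of every leg. At the final time $t_1=t+(q+1)\ell$, we thus have $\|\mathbf y\|_\infty>(4q+2)\eta$. By the parity rule and (6.1), the displacement in each coordinate $i$ during this phase never exceeds $(2n-4)\ell\rho_i$. Demand has so far remained $P/2$.

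The crossing times are distinct, so each entry of $\mathbf y_{t_1}$ is the difference of its sums over two sets of the form $\{i:\tau_i>\theta\}$. Hence some set $S$ of this form has
$$\Big|\sum_{i\in S}y_{t_1,i}\Big|>(2q+1)\eta.$$
This set is neither empty nor the whole plant.

*Stress ($q$ legs).* The policies move every generator up at full speed for one leg, then down for one leg, and so on. Demand equals their total output. Within a leg, (M) shows that all entries of $\mathbf y$ move in the same direction, and their total changes by at most $2\eta$. So $\sum_{i\in S}y_i$ changes by at most $2\eta$ per leg. At time $t_2=t_1+q\ell$, this sum has the same sign as at $t_1$ and has magnitude greater than $\eta$.

Adding the displacements on the base trajectories and in these three phases, both policies satisfy
$$|a_i-\bar p_i/2|,\ |r_i-\bar p_i/2|\le(2n-1)\ell\rho_i\tag{6.2}$$
through time $t_2$. Since $\tau_i\ge8n\ell$, they remain in $\mathcal X$.

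*Test.* Suppose that the sum is negative. From time $t_2$, the policies raise every generator at full speed until it reaches capacity, and demand equals their total output. Generator $i$ needs time $h_i=(\bar p_i-m_{t_2,i})/\rho_i>0$ to do so. By (6.2) and separation,
$$h_i-h_j\ge4n\ell-2(2n-1)\ell=2\ell\qquad\text{for }i\in S,\ j\notin S.$$
So there is a positive integer $h$ with $h_j\le h\le h_i$ for all such $i,j$. The algorithm's output at time $t_2+h$ is at most
$$\sum_{j\notin S}\bar p_j+\sum_{i\in S}(x_{t_2,i}+h\rho_i)=d_{t_2+h}+\sum_{i\in S}y_{t_2,i}<d_{t_2+h}-\eta .$$
If the sum is positive, the policies instead lower every generator to zero, and the symmetric calculation gives a surplus greater than $\eta$.

It remains to check that the forecasts are consistent with this construction. Those given through time $t$ show constant demand, because $t+w\le t_1$. Demand through time $t_2$ does not depend on any choice made during merging or evasion. Later demand is determined at time $t_1$ and is first revealed at time $t_2+1-w>t_1$. The construction therefore defines a single valid instance on which the algorithm is not $\eta$-safe, a contradiction. ∎

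We now complete the proof using two instances, I and II, on the base trajectories. In both, $f_t=0$ for $t\le(q+1)\ell$. Afterwards,
$$f_t^{\rm I}(\mathbf x)=L|x_1-a_{t,1}|,\qquad f_t^{\rm II}(\mathbf x)=L|x_1-r_{t,1}|.$$
Run the algorithm on both with the same random choices. The two runs agree through time $\ell$, since $\ell+w\le(q+1)\ell$.

By Lemma 6.1, in either run, $|y_{t,1}+y_{t,2}|\le(n-2)\Lambda+\eta\le n\Lambda$ for $t\ge\ell$. Within each later leg, (M) shows that $y_1$ and $y_2$ move monotonically in the same direction. Thus $y_1$ moves by at most $2n\Lambda$ per leg.

Let $N\ge1$ be an integer satisfying
$$2n\Lambda(q+N)\le\zeta/2,\tag{6.3}$$
and set $T=(q+1+N)\ell$. Then $|y^{\rm I}_{t,1}-y^{\rm II}_{t,1}|\le\zeta$ for all $t\le T$. In each of the last $N\ell$ steps, the two fuel costs sum to
$$L\big(|y^{\rm I}_{t,1}-\zeta|+|y^{\rm II}_{t,1}+\zeta|\big)\ge L\zeta .$$
On one of the instances, the expected cost is therefore at least $L\zeta N\ell/2$. On each instance, one policy pays no fuel cost and at most $RT$ for ramping. Hence (2.2) requires
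$$L\zeta N\ell/2\le cR(q+1+N)\ell+\beta L.\tag{6.4}$$

If $\eta=0$, every $N$ satisfies (6.3). Letting $N\to\infty$ gives $c\ge L\zeta/(2R)$, which fails for large $L$.

If $\eta>0$, let $X=\zeta/(8n(6n)^q\eta)$. The condition in the theorem says that $X\ge1$. Take $N=\lfloor X\rfloor\ge X/2$. Then (6.3) holds, because $q+N\le(q+1)N$ and $(q+1)(4q+2)\le2\cdot6^q$. Letting $L\to\infty$ in (6.4) gives $\beta\ge\zeta\ell X/4$, as claimed. ∎

**Remark 6.2 (Greedy baseline).** Let GREEDY minimize $f_t$ over the points that meet demand and are reachable from its previous decision. If only demand is forecast and nonconvex costs are allowed, Theorem 3.1 holds with BASE equal to GREEDY.

To see this, use $f_t(\mathbf x)=\|\mathbf x-\mathbf r_t\|_1$ in the first leg and in the continuations of Lemma 6.1. After the first leg of the two main instances, use
$$f^{\rm I}_t(\mathbf x)=L\min\{\|\mathbf x-\mathbf a_t\|_1,\ \zeta+\|\mathbf x-\mathbf r_t\|_1\},\qquad f_t^{\rm II}(\mathbf x)=L\|\mathbf x-\mathbf r_t\|_1 .$$
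In those legs, any point reachable from $\mathbf r_{t-1}$ has $x_1\le a_{t,1}-2\zeta$ when generators 1 and 2 are rising, and $x_2\ge a_{t,2}+2\zeta$ when they are falling. Thus GREEDY always chooses $\mathbf r_t$. The algorithm's two fuel costs still sum to at least $L\zeta$ per step. The cheaper policy's cost grows by at most $4\zeta\ell$, which affects neither limit above.

# 7. Proof of Theorem 3.2

Until we turn to non-calm steps in the discussion of balance, $\bar\mu\in(0,1]$ may be arbitrary. The cost analysis also holds for any such $\bar\mu$.

*Admissibility.* The weights are nonnegative and sum to one, $\mu\le\bar\mu$, and $\mathbf o\in\mathcal X$. Hence $\mathbf x_t\in\mathcal X$. Line 2 preserves the identity
$$\mathbf x_{t-1}=\lambda_{\rm ML}\mathbf a_{t-1}+\lambda_{\rm BASE}\mathbf r_{t-1}+\mu\mathbf o.$$
Take the weights and $\mathbf o$ as they stand after line 2. Let $\mathbf o'$ be the anchor after line 3, and let $\mathbf g_t$ be the selected policy's decision. Then
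$$\mathbf x_t-\mathbf x_{t-1}=\lambda_{\rm ML}(\mathbf a_t-\mathbf a_{t-1})+\lambda_{\rm BASE}(\mathbf r_t-\mathbf r_{t-1})+\mu\big[(1-\gamma)(\mathbf o'-\mathbf o)+\gamma(\mathbf g_t-\mathbf o)\big].$$
The $i$th entry of the bracket has magnitude at most $2\gamma\bar p_i\le\rho_i$, so the ramp limits hold.

*Balance.* At the end of step $t$, the imbalance is $\mu(\mathbf 1^\top\mathbf o-d_t)$. In a calm step, line 2 leaves the previous imbalance unchanged, and lines 3 and 4 each multiply it by $1-\gamma$. It is therefore zero for as long as all steps are calm.

If step $t$ is not calm, line 2 is inactive at all times from $\max\{1,t-w\}$ to $t$. Then either $\mu=0$, or $\mu\le\bar\mu(1-\gamma)^{w+1}\le\eta/P$ by the choice of $\bar\mu$. In both cases the imbalance has magnitude at most $\eta$. Induction on $t$ gives $\eta$-safety.

*Cost of tracking.* Regard ML as selected at time 0, with $A_0=0$. Let $J(T)$ be the number of changes of selection through time $T$. Let $G(T)$ be the sum over $t\le T$ of the selected policy's own cost in step $t$.

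Write $\nu=1-\lambda_{\rm sel}$, so that $\|\mathbf x_t-\mathbf g_t\|_1\le P\nu$ at the end of step $t$. Before the first change, $\nu=0$, and between changes $\nu$ never increases. If steps $t,\dots,t+w$ are calm, then after line 2 we have $\mu=\min\{\nu,\bar\mu\}\ge\bar\mu\nu$. Line 4 then multiplies $\nu$ by at most $1-\gamma\bar\mu$. Summing a geometric series after each change, and bounding $\nu$ by 1 at the other $U$ times, gives
$$\sum_{t\le T}\|\mathbf x_t-\mathbf g_t\|_1\le P\Big(\frac{2\tau}{\bar\mu}-1\Big)J(T)+PU.$$
A change of selection adds at most $P$ to $\|\mathbf g_t-\mathbf g_{t-1}\|_1$ beyond the selected policy's own movement. The Lipschitz bound and the triangle inequality now yield
$$C_{\rm ALG}(T)\le G(T)+PJ(T)+(L+2)\sum_{t\le T}\|\mathbf x_t-\mathbf g_t\|_1\le G(T)+HJ(T)+(L+2)PU.$$

*Cost of selection.* It remains to bound $G(T)+HJ(T)$, which we do along the lines of Christianson et al. (2025). A change from ML to BASE requires $A_t>A_{t-1}$. There are thus at most $A_t/K$ such changes by time $t$, so $HJ(t)\le\epsilon A_t$.

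The steps on which BASE is selected contribute at most $\delta C_{\rm ML}(T)$ to $G(T)$, by line 1 applied at the last such step. The other steps contribute at most $C_{\rm ML}(T)$. This proves the first bound in (2.1).

For the second, let $s\le T$ be the last time at which ML is selected. Then $A_s\le C_{\rm BASE}(T)/\delta$, and at most one change follows time $s$. Hence
$$G(T)+HJ(T)\le C_{\rm BASE}(T)+(A_s+K)+\epsilon A_s+H\le\Big(1+\frac{1+\epsilon}\delta\Big)C_{\rm BASE}(T)+\Big(1+\frac2\epsilon\Big)H.\qquad∎$$

# 8. Proof of Theorem 3.3

Let $\Gamma=\rho_1+\rho_2-\sum_{i\ge3}\rho_i$. In both cases of the theorem $\Gamma>0$, and in case (a) $\Gamma\ge\rho_1$. We first show that a moving target can be caught exactly.

**Lemma 8.1.** *Suppose that $\Gamma>0$, demand is constant, and a feasible trajectory $\mathbf g_t$ is revealed online. From any point of $\mathcal X$ that meets demand, an algorithm can reach $\mathbf x_t=\mathbf g_t$ along a feasible trajectory:*

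*(i) within $3\tau+2$ steps if $n\le3$;*

*(ii) within $2\tau\ln(P/\xi)+\tau+2\tau\rho_1/\Gamma+3$ steps if $\xi\le g_{t,i}\le\bar p_i-\xi$ for all $t,i$, where $\xi>0$.*

*Proof.* Write $\mathbf y_t=\mathbf x_t-\mathbf g_t$, and let $d$ be the demand.

In case (ii), first dispatch $\mathbf x_t=(1-\mu_t)\mathbf g_t+\mu_t\mathbf x_0$, where $\mathbf x_0$ is the starting point and $\mu_t=(1-\gamma)^t$. The increment is
$$(1-\mu_{t-1})(\mathbf g_t-\mathbf g_{t-1})+\gamma\mu_{t-1}(\mathbf g_t-\mathbf x_0),$$
which respects the ramp limits. After $\lceil2\tau\ln(P/\xi)\rceil$ steps, $\|\mathbf y\|_1\le\xi$.

From now on, in both cases, each generator $i\ge3$ moves as close to $g_{t,i}$ as its ramp limit allows, as in the coordinatewise pursuit of Bollobás et al. (2012). Then $|y_i|$ never increases and $y_i$ never reverses sign. Until $y_i=0$, the generator moves at full speed in one direction. So $y_i=0$ from $\lceil\tau\rceil$ steps onward.

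We check that generators 1 and 2 can always restore balance.

- In case (i), their required total lies in $[0,\bar p_1+\bar p_2]$. For $n=3$, this holds because $x_{t,3}$ lies between $x_{t-1,3}$ and $g_{t,3}$. The total changes by at most $\rho_2$, and two generators with ramp limits at least $\rho_2$ can make any such change.
- In case (ii), their required total increment has magnitude less than $\rho_1+\rho_2$. Start from the target's increments on generators 1 and 2, and shift them in a common direction, within the ramp limits, to obtain this total. The combined shift is at most the decrease in $\sum_{i\ge3}|y_i|$. Thus $\|\mathbf y\|_1\le\xi$ persists, and the capacity limits hold.

Once $y_i=0$ for all $i\ge3$, we have $y_2=-y_1$. In each further step, choose the feasible setpoints for generators 1 and 2 that minimize $|y_1|$. In case (ii), this also keeps $\|\mathbf y\|_1\le\xi$.

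Suppose that $y_{t-1,1}>0$; the other sign is symmetric. The feasible values of $y_{t,1}$ form a nonempty interval. The value $0$ satisfies every capacity constraint, and also both ramp constraints that bound $y_{t,1}$ from above. So either capture occurs, or $y_{t,1}>0$ and the algorithm's increments satisfy $u_1=-\rho_1$ or $u_2=\rho_2$. Since $|u_1+u_2|\le\rho_1+\rho_2-\Gamma$, either equality implies
$$\frac{u_2}{\rho_2}-\frac{u_1}{\rho_1}\ge\frac\Gamma{\rho_1}.$$
The quantity $x_2/\rho_2-x_1/\rho_1$ ranges over an interval of length at most $2\tau$. Capture therefore occurs within $2\tau\rho_1/\Gamma+1$ further steps. Adding the lengths of the stages proves both claims. ∎

In case (b), ML may operate at its capacity limits. We replace it by a target that serves the same demand and stays away from those limits at half load.

**Lemma 8.2.** *There is a map $\Phi:\mathcal X\to\mathcal X$ that preserves total output and sends admissible trajectories to admissible trajectories. If $\mathbf 1^\top\mathbf x=P/2$, then each $\Phi(\mathbf x)_i$ is at distance at least $\rho_i(\underline\tau-P/(2R))$ from both capacity limits.*

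*Proof.* Use the coordinates $s_i=(x_i-\bar p_i/2)/\rho_i$. The capacity limits become $|s_i|\le\tau_i/2$, and the ramp limits become a unit speed limit in $\|\cdot\|_\infty$. Let $b_i=(\tau_i-\underline\tau)/2$ and
$$F(\mathbf s,\phi)=\sum_i\rho_i\big(\operatorname{median}\{\phi-b_i,\,s_i,\,\phi+b_i\}-s_i\big).$$
Each summand is a continuous nondecreasing function of $\phi-s_i$, and a summand with $b_i=0$ equals $\rho_i(\phi-s_i)$. So $F(\mathbf s,\cdot)$ has a unique root $\phi(\mathbf s)$, which is nondecreasing in $\mathbf s$. Define
$$\Phi(\mathbf s)_i=\operatorname{median}\{\phi(\mathbf s)-b_i,\ s_i,\ \phi(\mathbf s)+b_i\}.$$

This map preserves total output. It also preserves order and commutes with adding a multiple of $\mathbf 1$. Applying it to $\mathbf s'\le\mathbf s+\|\mathbf s-\mathbf s'\|_\infty\mathbf 1$, and to the same inequality with $\mathbf s,\mathbf s'$ exchanged, shows that it is nonexpansive in $\|\cdot\|_\infty$ (cf. Crandall & Tartar, 1980).

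For $\mathbf s$ within the capacity limits, $F(\mathbf s,-\underline\tau/2)\le0\le F(\mathbf s,\underline\tau/2)$. Hence $|\phi(\mathbf s)|\le\underline\tau/2$ and $|\Phi(\mathbf s)_i|\le\tau_i/2$.

At half load, $\sum_i\rho_i\Phi(\mathbf s)_i=0$, so $R|\phi(\mathbf s)|\le\sum_i\rho_ib_i=(P-R\underline\tau)/2$. Therefore
$$\tau_i/2-|\Phi(\mathbf s)_i|\ge\underline\tau/2-|\phi(\mathbf s)|\ge\underline\tau-P/(2R).\qquad∎$$

To finish, take the target $\mathbf g_t=\mathbf a_t$ in case (a). In case (b), take $\mathbf g_t=\Phi(\mathbf a_t)$ and $\xi=\rho_n(\underline\tau-P/(2R))$. In both cases the target is admissible and meets demand on every instance. Let $w$ be at least the corresponding bound in Lemma 8.1.

While all revealed demands equal $d$, run RAMPML with $\bar\mu=1$. By Section 7, it meets demand exactly, and it satisfies (2.1) with $H=2(L+2)P\tau$ if demand never changes.

Suppose that a different demand is first revealed at time $t_0$. If $t_0=1$, follow ML forever. Otherwise, demand equals $d$ through time $t_0+w-1$. Use those $w$ steps to catch the target by Lemma 8.1, and then follow it forever. The resulting algorithm is safe. ∎
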